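# A sharp threshold for Hölder metric regularity and Hölder tilt-stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be of class $C^{1,\alpha}$, $0<\alpha<1$, and let $\nabla f$ be $p$-order metrically regular at a local minimizer which is an isolated critical point. We prove that the minimizer is $p$-order tilt-stable if $p(1+\alpha)>1$, in any Banach space. Whenever $p(1+\alpha)<1$, this fails in all sufficiently large finite dimensions. The counterexamples come from an approximation theorem for $C^{1,\alpha}$ functions on $\mathbb R^n$ that equal $\frac12\langle x,x\rangle$ outside a compact set and whose gradients are $p$-order metrically regular everywhere. For $p(1+\alpha)>1$ all such functions are convex. For $p(1+\alpha)<1$ and large $n$ they approximate every continuous function uniformly on compact sets.

*MSC:* 49J52, 49J53, 90C31

*Keywords:* Hölder metric regularity; Hölder tilt-stable minimizer; open gradient mapping; convex integration

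## 1. Introduction

Let $f$ be a proper lower semicontinuous function on a Banach space $X$, let $\partial f$ be its Clarke–Rockafellar subdifferential, and put $f_v:=f-v$ for $v\in X^*$. Following Zheng and Ng [13], a point $\bar x$ is a *tilt-stable $p$-order minimizer* of $f$ if there are $r,L>0$ and a mapping $\mathcal M$, defined near $0\in X^*$, such that $\mathcal M(0)=\bar x$ and

$$\mathcal M(v)\in\operatorname*{argmin}_{B_X[\bar x,r]}f_v,\qquad \|\mathcal M(v)-\mathcal M(w)\|\le L\|v-w\|^p. \tag{1.1}$$

The case $p=1$ goes back to Poliquin and Rockafellar [9]. Zheng and Ng [14, Theorem 4.3] showed that (1.1) is equivalent to its set-valued ("weak") version, and also to $\bar x$ being a stable $\frac{1+p}{p}$-order sharp, or weak sharp, minimizer. At a minimizer, these properties follow from $p$-order *strong* metric regularity of $\partial f$. For convex $f$ they already follow from $p$-order metric regularity:

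$$d\big(x,(\partial f)^{-1}(v)\big)\le\tau\,d(v,\partial f(x))^p\quad\text{for all $(x,v)$ near $(\bar x,0)$}. \tag{1.2}$$

It is natural to ask how far (1.2) implies (1.1) without convexity. The example at the end of [14] shows that the implication can fail. That example has concave kinks, at which the Clarke subdifferential is large, and critical points accumulating at $\bar x$.

For $p=1$, Drusvyatskiy, Mordukhovich and Nghia [2, Conjecture 4.7] conjectured that the implication holds, with the limiting subdifferential, at local minimizers of prox-regular and subdifferentially continuous functions on $\mathbb R^n$. Ouyang and Milzarek [8] recently proved this for definable functions. A related theorem of Ball [1] (see also [4]) states that a $C^1$ function on a convex domain in $\mathbb R^n$ is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane somewhere. Condition (1.2) is a quantitative form of openness, so our question is close to asking whether openness can replace injectivity in Ball's theorem.

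We show that the answer depends on the product $p(1+\alpha)$. Here $C^{1,\alpha}$ means that the gradient is $\alpha$-Hölder on bounded sets, and $\omega(x):=\frac12\langle x,x\rangle$ on $\mathbb R^n$.

**Theorem A.** *Let $0<\alpha<1$ and $p>0$.*

(i) *If $p(1+\alpha)>1$, then (1.2) implies (1.1) for every $C^{1,\alpha}$ function on a Banach space, at every local minimizer which is an isolated critical point.*

(ii) *If $p(1+\alpha)<1$ and $n\ge n_0(\alpha,p)$, there is $f\in C^{1,\alpha}(\mathbb R^n)$ with $\omega/2\le f\le2\omega$, whose only critical point is $0$, such that (1.2) holds at $0$ but $0$ is not a tilt-stable minimizer of any order.*

**Theorem B.** *Let $0<\alpha<1$ and $p>0$. Let $\mathcal F$ be the set of all $f\in C^{1,\alpha}(\mathbb R^n)$ such that $f-\omega$ has compact support and $\nabla f$ is $p$-order metrically regular at every point.*

(i) *If $p(1+\alpha)>1$, every member of $\mathcal F$ is convex.*

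(ii) *If $p(1+\alpha)<1$ and $n\ge n_0(\alpha,p)$, every continuous function that equals $\omega$ outside a compact set is a uniform limit of members of $\mathcal F$.*

The two parts (ii) are the main results. They give finite dimensional $C^1$ counterexamples with a unique critical point for every $p<1$. For $p\le1/2$ they give such counterexamples in every class $C^{1,\alpha}$ with $\alpha<1$. They also show that injectivity cannot be replaced by openness in Ball's theorem. We do not treat the borderline $p(1+\alpha)=1$. The construction does not reach $\alpha=1$, and we do not settle the conjecture of [2].

Several classical ideas lie behind the construction. Wilson [12] and Walsh [10] showed that open mappings of manifolds of dimension at least three are very flexible, although their mappings are not gradients. We add oscillations on finer and finer scales, as in the convex integration of Nash [6] and Gromov [3]. The exponent $1+\alpha$ plays the same role as in Whitney's function which is nonconstant on an arc of critical points [11] (cf. [5,7]).

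Section 2 fixes the terminology. Section 3 proves the two parts (i), the first of them for a class of nonsmooth functions. Section 4 constructs the basic oscillation, and Section 5 iterates it to prove the two parts (ii).

## 2. Preliminaries

A multifunction $F$ is *$p$-order metrically regular* at $\bar x$ for $\bar v\in F(\bar x)$ if $d(x,F^{-1}(v))\le\tau d(v,F(x))^p$ for some $\tau$ and all $(x,v)$ near $(\bar x,\bar v)$. It is *strongly* so if, in addition, $F^{-1}(v)$ has exactly one point in a fixed neighborhood of $\bar x$ for all $v$ near $\bar v$. We use the following part of [14, Theorem 4.1].

**Theorem ZN.** *Let $f$ be proper and lower semicontinuous on $X$. For $v$ near $0$, let $\mathcal A(v)\subset\operatorname{argmin}_{B_X[\bar x,r]}f_v$, with $\bar x\in\mathcal A(0)$ and $\mathcal A(v)\subset\mathcal A(w)+L\|v-w\|^pB_X$. Then, for $v$ near $0$, the set $\mathcal A(v)$ is a singleton and equals $\operatorname{argmin}_{B_X[\bar x,r]}f_v$.*

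The remaining notions are used in Sections 4 and 5. On $\mathbb R^n$, $|\cdot|$ is the maximum norm. A *box* is a product of compact intervals. We write $[u,w]$ for the smallest box containing $u$ and $w$, and $\square(a,\rho):=\{v:|v-a|\le\rho\}$.

The *grid* with sides $r_1,\dots,r_n$ consists of the closed *cells* $\prod_i[z_ir_i,(z_i+1)r_i]$, $z\in\mathbb Z^n$. Two cells *touch* if they intersect; they may be equal. The union of the cells touching $Q$ is denoted by $3Q$.

**Definition 2.1.** Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $0<\eta<1$. An *$(N,\eta)$-system for $f$ with radii $R_1,\dots,R_n$* assigns to each cell $Q$ of a grid a nonempty family $\mathcal B(Q)$ of at most $N$ boxes, such that each $B=\prod_i[b_i^-,b_i^+]$ in $\mathcal B(Q)$ satisfies

$$|b_i^\pm-(\partial_if(x)\pm R_i)|\le\eta R_i\quad\text{for all $i$ and almost all }x\in3Q. \tag{2.1}$$

We call $(Q,B)$ a *pair* of the system.

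To *mollify* $f$ is to convolve it with a fixed smooth even kernel, scaled to a cell centered at $0$. The result $\tilde f$ satisfies (2.1) at every $x\in Q$, and

$$|\tilde f-f|\le C\sum_iR_ir_i,\qquad|\partial_l\partial_i\tilde f|\le C\eta R_i/r_l. \tag{2.2}$$

**Definition 2.2.** A system $\mathcal B'$ *refines* $\mathcal B$ with *length* $L$ and *reach* $\ell$ if there is a relation "$(Q',B')$ is attached to $(Q,B)$" between their pairs with the following properties.

(a) Each pair of $\mathcal B'$ is attached to some pair of $\mathcal B$. If $(Q',B')$ is attached to $(Q,B)$, then $B'\subset B$ and $Q'$ lies in the $\ell$-neighborhood of $Q$.

(b) Let $(Q',B')$ be attached to $(Q,B)$, and let $(Q_1,B_1)$ be a pair of $\mathcal B$ with $Q_1$ touching $Q$. Let $D$ be a box meeting $B'$, and let $w\in D\cap B_1$. Then there is a sequence of at most $L+1$ pairs of $\mathcal B'$, starting with $(Q',B')$, such that:

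- consecutive cells touch, and all cells lie in the $\ell$-neighborhood of $Q$;
- all boxes meet $D$;
- the last pair is attached to $(Q_1,B_1)$, and its box contains $w$.

**Lemma 2.1.** (i) *A refinement of a refinement is a refinement. The lengths multiply and the reaches add.*

(ii) *Divide each side of the grid by an integer not exceeding $L$, and give each new cell the boxes of its parent. This is a refinement with length $L$ and reach $\max_ir_i$, and it has the same $N$, $\eta$ and radii.*

**Proof.** (i) Compose the two relations. In each box of the sequence given by the first refinement choose a point of $D$, the last one being $w$. Apply (b) of the second refinement to these points in turn.

(ii) Attach each pair to its parent with the same box. Keep the box $B$ while crossing $Q$, and then step into $Q_1$ with the box $B_1$. ∎

## 3. Hölder tilt-stability above the threshold

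Let $1<q\le2$. We consider functions for which there are $c,r>0$ such that

$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|^q\quad\text{if }x,y\in B_X[\bar x,r],\ v\in\partial f(x),\ \|v\|\le r. \tag{3.1}$$

A $C^{1,\alpha}$ function satisfies (3.1) with $q=1+\alpha$. For $q=2$ this is the inequality of prox-regularity with subdifferential continuity. The next result contains Theorem A(i).

**Theorem 3.1.** *Let $f$ be proper and lower semicontinuous on a Banach space $X$. Let $\bar x$ be a local minimizer of $f$ which is isolated in $(\partial f)^{-1}(0)$. Suppose that (1.2) and (3.1) hold with $pq>1$. Then $\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$, and $\bar x$ is a tilt-stable $p$-order minimizer.*

**Proof.** Assume that $\bar x=0$ and $f(0)=0$. Decrease $r$ so that $f\ge0$ on $B_X[0,r]$ and so that, by (1.2) and isolation,

$$\|x\|\le\tau\|v\|^p\quad\text{for all }x\in\mathcal A(v):=(\partial f)^{-1}(v)\cap B_X[0,r].$$

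Fix a small $\delta>0$, and let $\|v\|,\|w\|\le\delta$. By (1.2), $\mathcal A(v)\neq\emptyset$, and for each $x\in\mathcal A(v)$ there is $y\in\mathcal A(w)$ with $\|y-x\|\le2\tau\|w-v\|^p$. Put

$$m(v):=\inf\{\langle v,x\rangle-f(x):x\in\mathcal A(v)\},\qquad\nu:=\min\{p,pq-1\}>0.$$

Applying (3.1) to $x$ and $y$, we obtain

$$m(w)\le\langle w,x\rangle-f(x)+C\|w-v\|^{1+\nu}\quad\text{for all }x\in\mathcal A(v). \tag{3.2}$$

Since $m(0)=0$, it follows that $|m(v)|\le C\|v\|^{1+\nu}$ and that $m$ is Lipschitz. As $f\ge0$, (3.2) also gives $m((1-t)v)\le(1-t)m(v)+Ct^{1+\nu}$ for $0<t<1$. Hence the continuous function $s\mapsto m(sv)/s$ has nonnegative lower left Dini derivative on $(0,1]$, and so is nondecreasing. Its limit at $0$ is $0$. Therefore $m\ge0$.

Let $P(s):=\lambda(s-\delta/2)_+^{q/(q-1)}$, with $\lambda>0$ so small that $c(P')^q\le P$. Put $r_0:=\min\{r,P(\delta)/(2\delta)\}$. For $z\in\operatorname{dom}f$ with $\|z\|\le r_0$, define

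$$H(v):=m(v)-\langle v,z\rangle+f(z)+P(\|v\|),\qquad\|v\|\le\delta.$$

This function is Lipschitz, and it is positive where $\|v\|=\delta$. We claim that $H\ge0$.

Suppose not. For each small $t>0$, Ekeland's variational principle gives $v$ with $H(v)\le\frac12\inf H<0$ and $H(w)\ge H(v)-t\|w-v\|$ on the ball. The number $\delta-\|v\|$ is bounded below independently of $t$. Choose $x\in\mathcal A(v)$ with $\langle v,x\rangle-f(x)\le m(v)+t^2$. For $\|w-v\|=t$, (3.2) yields

$$-t^2\le t^2+\langle w-v,x-z\rangle+Ct^{1+\nu}+tP'(\|v\|+t).$$

Thus $\|x-z\|\le P'(\|v\|)+o(1)$ as $t\to0$. By (3.1),

$$H(v)\ge P(\|v\|)-c\|x-z\|^q-t^2\ge-o(1),$$

which is a contradiction.

For small $v$, the claim shows that $\mathcal A(v)\subset\operatorname{argmin}_{B_X[0,r_0]}f_v$. Both conclusions now follow from Theorem ZN. ∎

**Proof of Theorem B(i).** Let $f\in\mathcal F$ and $z\in\mathbb R^n$. The function $\Delta(x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$ is coercive, so it has a minimizer $y$. For small $t>0$ there is $y_t$ with $\nabla f(y_t)=\nabla f(y)+t(z-y)$ and $|y_t-y|=O(t^p)$. Then

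$$\begin{aligned}0\le\Delta(y_t)-\Delta(y)&=f(y)-f(y_t)-\langle\nabla f(y_t),y-y_t\rangle-t\langle z-y,z-y\rangle\\&=O(t^{p(1+\alpha)})-t\langle z-y,z-y\rangle.\end{aligned}$$

Hence $y=z$ and $\Delta\ge0$. As $z$ is arbitrary, $f$ is convex. ∎

## 4. Refinement of systems of boxes

We now shrink the boxes of a system by a large factor, while the Lipschitz constant of the gradient grows only by a small power of that factor. One step shrinks all sides but three. The three remaining coordinates are used to steer the oscillation.

Fix $n\ge4$ and an integer $k\ge2$. For a large integer $K$, put $\kappa:=1/K$ and $M:=K^k$. Let $Y$ be a set of three indices. A system has *type $(Y,a)$* if $r_iR_i=a$ for $i\notin Y$ and $r_iR_i=aM/\kappa$ for $i\in Y$.

**Lemma 4.1.** *For each $N$ there are $N'$, $C$ and $\eta^*>0$, depending only on $n,k,N$, such that the following holds whenever $\eta\le\eta^*$ and $K\ge K_0(n,k,N,\eta)$. Every $(N,\eta)$-system for $f$ of type $(Y,a)$ is refined, with length $CM^2/\kappa^3$ and reach $C\max_ir_i$, by an $(N',C\eta)$-system of type $(Y,a\kappa^2/M^2)$ for some function $\hat f$. The new radii are $R_i/(\kappa M)$ for $i\notin Y$ and $R_i$ for $i\in Y$. Moreover, $|\hat f-f|\le C\sum_iR_ir_i$.*

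**Proof.** The large constants $\Lambda_0,\dots,\Lambda_3$ below are chosen in this order. Then $\eta^*$ is chosen small, and finally $K$ is chosen large. No constant $C$ depends on $\eta$ or $K$.

*Step 1. Normalization.* Write $x=(\xi,y)\in\mathbb R^m\times\mathbb R^3$, where $y$ collects the coordinates in $Y$. Put $P:=8N$. Rescale the coordinates so that cells have sides $P$ in $\xi$ and $M$ in $y$, and multiply $f$ by $P/a$. The radii become $1$ in $\xi$ and $P/\kappa$ in $y$. In these units the new cells must have sides $P\kappa^3/M$ and $\kappa^2/M$, and the new $\xi$-radius is $\rho':=1/(\kappa M)\le\eta$.

Mollify $f$ and put $F:=\nabla_\xi f$. By (2.2), $|\nabla_\xi F|\le C\eta$ and $|\nabla_yF|\le C\eta/M$.

Write $Q=Q^\xi\times Q^y$ and $B=B^\xi\times B^y$. Let $B^\circ$ be $B^\xi$ with every face moved inward by $\rho'$. We identify a box $\prod_i[b_i^-,b_i^+]$ in $\mathbb R^m$ with the vector $(b^+,-b^-)\in\mathbb R^{2m}$, so that inclusion is the coordinatewise order. A scalar is added to such a vector by adding it to every component.

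*Step 2. Boxes depending on a point.* Call the points $j\in\mathbb Z^m$ *sites*. List each $\mathcal B(Q)$ as $N$ boxes, with repetitions. Give each site a parity class in $\{0,1\}^3$ and an index in $\{1,\dots,N\}$, so that all $8N$ combinations occur in each half-open $\xi$-cell. The site $j$ *serves* $(Q,B)$ if $j$ lies in the half-open cell $Q^\xi$, the position of $Q^y$ in its grid has the parity of $j$, and $B$ has the index of $j$. Every pair is served by some site.

Let $Z_j$ be the union of the cells $Q^y$ of the pairs served by $j$. These cells are $M$-separated and $M$-dense. Put $b_j:=B^\circ$ on each of them. Extend $b_j$ to a $C\eta/M$-Lipschitz function on $\mathbb R^3$, and then subtract $\Lambda_0\eta\,d(y,Z_j)/M$. The resulting $b_j$ is nondecreasing along every shortest segment to $Z_j$.

Take a smooth partition of unity $\chi_j=\chi_0(\cdot-j)$ on $\mathbb R^m$, with $\chi_0$ compactly supported and equal to $1$ on $\square(0,1/3)$. Take also $\varphi_0,\varphi_1$, each the $k$-th power of a smooth periodic function with values in $[0,1]$, such that:

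- $\varphi_0(X)=0$ if $d(X,\mathbb Z^m)\le1/8$, and $\varphi_0(X)=1$ if $d(X,\mathbb Z^m)\ge1/4$;
- $\varphi_1(X)=0$ if $d(X,\mathbb Z^m)\le1/16$, and $\varphi_1(X)=1$ if $d(X,\mathbb Z^m)\ge1/10$.

By Young's inequality,

$$\kappa|\nabla\varphi_l|\le C\kappa\varphi_l^{1-1/k}\le C(\varphi_l+1/M),\qquad l=0,1. \tag{4.1}$$

A *short slide* is a vector $s\in\frac1{20}\mathbb Z^m$ with $|s|\le1/2$. A *long slide* is a vector $s\in\mathbb Z^m$ with $0<|s|\le2P$. Suppressing the variable $y$, define

$$b(X):=\sum_j\chi_j(X)b_j-\Lambda_1\eta\varphi_0(X),\qquad b^s(X):=b(X)-D^s(X)-\Lambda_2\eta\varphi_1(X+s).$$

Here $D^s:=0$ for short $s$, and $D^s:=\sum_j\chi_j\,(b_j-b_{j+s})_+$ for long $s$. These functions and their $X$-gradients are $C\eta/M$-Lipschitz in $y$. With $e:=\varphi_0(X)+\varphi_1(X+s)$, we have

$$b(X+s)-b^s(X)\ge\eta e\ \text{ for all }s,\qquad b(X)-b^s(X)\ge\eta e\ \text{ for long }s, \tag{4.2}$$

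$$\kappa\big(|\nabla b(X)|+|\nabla b(X+s)|+|\nabla b^s(X)|\big)\le C\eta(e+1/M). \tag{4.3}$$

If $\varphi_1(X+s)=1$, these inequalities are clear for large $\Lambda_2$. Otherwise $|X+s-j|<1/10$ for some site $j$, and $b=b_j$ near $X+s$. There are then three cases.

- If $s$ is long, then near $X$ we have $\varphi_0=0$, $b=b_{j-s}$ and $b^s=\min\{b_{j-s},b_j\}-\Lambda_2\eta\varphi_1(\cdot+s)$.
- If $s$ is short and $|X-j|<1/3$, then $b=b_j-\Lambda_1\eta\varphi_0$ near $X$.
- If $s$ is short and $|X-j|\ge1/3$, then $\varphi_0(X)=1$, and $b(X)\le b_j-\eta$ for large $\Lambda_1$.

In each case (4.2) follows, and (4.3) follows from (4.1).

*Step 3. The steering variables.* Choose disjoint closed discs $U_1,\dots,U_m$ in the open unit square. Let $\psi_i(y_1,y_2)$ be a smooth $\mathbb Z^2$-periodic complex function which equals $1$ outside the translates of $U_i$ and has two nondegenerate zeros, of opposite index, in $U_i$. Fix $c_0\in(0,1)$ such that $\psi_i$ maps each component of $\{|\psi_i|\le c_0\}$ diffeomorphically onto a disc. On $\mathbb R^3$, put

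$$A_i:=\min\{1,|\psi_i|/c_0\},\qquad\Theta_i:=\frac{\arg\psi_i}{40\pi}\pmod{\tfrac1{20}}.$$

The cylinders on which some $A_i<1$ are called *cores*. Note that $A_i|\nabla\Theta_i|\le C$.

Let $\Gamma_0$ be the union of the edges of the lattice $\mathbb Z^3$. On $\Gamma_0$ we have $A_i=1$ and $\Theta=0$. For each slide $s$, choose a simple polygonal loop based at $0$, parametrized by $t\in[0,2]$, and otherwise contained in the open unit cube away from the cores. Choose it so that the continuous lift $\Theta(t)$ vanishes on $[0,1]$ and $\Theta(2)=s$. This is achieved by winding $20s_i$ times around one core of $\psi_i$, for each $i$. By general position in $\mathbb R^3$, we may assume that the loops meet only at $0$. Let $\Gamma$ be the union of $\Gamma_0$ and all integer translates of the loops.

For $y\in\Gamma_0$, put $\mathbf b(X,y):=b(X)$. At the point with parameter $t$ on a loop belonging to $s$, put

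$$\mathbf b(X,y):=\begin{cases}(1-t)\,b(X)+t\,b^s(X),&0\le t\le1,\\(2-t)\,b^s(X-\Theta(t))+(t-1)\,b(X-\Theta(t)+s),&1\le t\le2.\end{cases} \tag{4.4}$$

This is continuous on $\mathbb R^m\times\Gamma$.

Outside the cores, let $d_\Gamma(y)$ be the length of a shortest path from $y$ to $\Gamma$ that avoids them. In a core of $\psi_i$, put $d_\Gamma(y):=A_id_\Gamma(y^*)+(1-A_i)d_0$. Here $y^*$ is the boundary point of the core with the same $y_3$ and the same $\arg\psi_i$, and $d_0$ exceeds by $1$ the maximum of $d_\Gamma$ outside the cores. The function $d_\Gamma$ is periodic and Lipschitz.

Extend $\mathbf b-b$ from $\Gamma$ to all $y$, using a periodic Lipschitz retraction of a neighborhood onto $\Gamma$ and a cutoff. Then subtract $\Lambda_3\eta\,d_\Gamma(y)$. This defines a box $\mathbf b(X,y)$ everywhere. Write its sides as $[c_i-\rho_i,c_i+\rho_i]$. Then $|c-F|\le C\eta$ and $|\rho_i-1|\le C\eta$. The functions $c,\rho,\nabla_Xc,\nabla_X\rho$ are $C\eta$-Lipschitz in $(X,y)$.

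*Step 4. The new function.* Let $\sigma$ be the $1$-periodic function with $\sigma(\theta)=1-4|\theta|$ for $|\theta|\le1/2$. Let $S$ be a periodic primitive of $\sigma$, and let $W(\theta):=\sin(4\pi\theta)/(4\pi)$. Put

$$h:=\kappa/20,\qquad\theta_i:=\frac{\xi_i-\Theta_i(y)}h,\qquad X_i:=\xi_i-hA_iW(\theta_i),\qquad\zeta_i:=A_i\sigma(\theta_i).$$

The phase $\theta_i$ is well defined modulo $1$ where $A_i>0$. Define the locally Lipschitz function

$$\hat f(\xi,y):=f(X,y)+h\sum_iA_i\big(c_i(X,y)W(\theta_i)+\rho_i(X,y)S(\theta_i)\big).$$

Differentiation shows that $\hat F:=\nabla_\xi\hat f$ is given by

$$\hat F_i=c_i+\rho_i\zeta_i+(1-A_iW'(\theta_i))E_i, \tag{4.5}$$

$$E_i:=F_i-c_i+h\sum_lA_l\big(W(\theta_l)\partial_{X_i}c_l+S(\theta_l)\partial_{X_i}\rho_l\big),$$

where $F,c,\rho$ are evaluated at $(X,y)$. We have $|E_i|\le C\eta$ and $0\le1-A_iW'(\theta_i)\le\pi(1-|\zeta_i|)$. Consequently

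$$\hat F\in\mathbf b(X,y),\qquad\text{and}\qquad\hat F_i=c_i\pm\rho_i\ \text{ when }\zeta_i=\pm1. \tag{4.6}$$

Moreover, $|\hat f-f|\le C\kappa$, the mapping $\hat F$ is $C/\kappa$-Lipschitz, and $|\nabla_y\hat f-(\nabla_yf)(X,y)|\le C$ almost everywhere.

*Step 5. Following a prescribed value.* We use two kinds of motion. In both, each $\theta_i$ stays in a fixed half-period on which $\sigma$ is affine.

- Outside the cores, we prescribe a path $y(t)$ of bounded speed and put $\xi=\Theta(y(t))+h\theta$, with $\Theta$ lifted continuously.
- In a core of $\psi_i$, we keep $\xi_i$ and $y_3$ fixed and let $A_i$ increase to $1$ at unit speed. The phase $\theta_i$ then determines $\arg\psi_i$, and hence $y$. For $l\ne i$ we put $\xi_l=h\theta_l$.

In either case the point $(\xi,y)$ is determined by $t$ and by $\zeta\in\prod_i[-A_i,A_i]$. This point and the quantities $A_iW(\theta_i)$, $A_iW'(\theta_i)$, $A_iS(\theta_i)$ are $C$-Lipschitz functions of $(t,\zeta)$. In a core this holds because $(A,\zeta)\mapsto A\,g(\zeta/A)$ is Lipschitz on $\{|\zeta|\le A\}$ for every Lipschitz $g$.

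Given a target $u\in\mathbb R^m$, put

$$G_i(t,\zeta):=\frac{u_i-c_i-(1-A_iW'(\theta_i))E_i}{\rho_i}.$$

All motions below stay within $C$ cells of their starting point, and all targets satisfy $|u-c|\le2$. Thus $G$ is $C\eta$-Lipschitz. By the contraction principle, there is a unique $\zeta(t)$ equal to the coordinatewise projection of $G(t,\zeta(t))$ onto $\prod_i[-A_i,A_i]$. It is $C$-Lipschitz in $t$ and in $u$. If $u=\hat F(x)$, the resulting path starts at $x$.

In a core of $\psi_i$, $G_i$ changes more slowly than $A_i$ grows. Hence the $i$-th projection stays inactive, and $\hat F_i=u_i$. In every other coordinate, either $\hat F_i=u_i$, or $\zeta_i=\pm1$ and $u_i$ lies beyond $c_i\pm\rho_i$. By (4.6), along the path,

$$|\hat F-u|\le d(u,\mathbf b(X,y)). \tag{4.7}$$

Outside the cores and for fixed $u$, the speed of $\zeta$ is at most twice the rate of change of $G$ in $t$. In particular, $X-\Theta=h(\theta-W(\theta))$ has speed at most $C\kappa\eta$.

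*Step 6. Descents and transfers.* A *rest point* of $(Q,B)$ is a point with $y\in\mathbb Z^3\cap Q^y$ and $|\xi-j|\le1/20$, where $j$ serves $(Q,B)$. At such a point $\mathbf b=B^\circ$.

We claim that from any $x$, with $u:=\hat F(x)$, there is a path of length at most $CM$ to a rest point, along which no component of $\mathbf b(X,y)$ falls more than $C\eta/M\le1/M$ below its initial value. We call it a *descent*. It has four parts.

First, leave the core if necessary, and follow a shortest path to $\Gamma$ avoiding the cores. The function $d_\Gamma$ decreases at rate at least $1/2$; in a core we use that $A_i$ times the speed of $\arg\psi_i$ is $O(\kappa)$. The speed of $(X,y)$ is bounded independently of $\Lambda_3$ when $\eta$ is small. For large $\Lambda_3$, therefore, $\mathbf b$ increases.

Second, move to a lattice point. On $\Gamma_0$, both $G$ and $\mathbf b$ change at rate $O(\eta/M)$. On a loop, move away from the parameter $t=1$. On the half $[1,2]$, and also on $[0,1]$ if $s$ is long, (4.2)–(4.4) show that each component of $\mathbf b$ changes at rate at least

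$$\eta e-C\eta^2(e+1/M)-C\eta/M\ge-C\eta/M, \tag{4.8}$$

where $e$ is evaluated at $X-\Theta$. It remains to consider the half $[0,1]$ for short $s$. There $\Theta$ is constant. By (4.1), $G$ changes in $t$ at rate at most $C\eta(\varphi_1(X+s)+1/M)$, and the same bound holds for the speed of $X$. Since $b-b^s=\Lambda_2\eta\varphi_1(X+s)$, the estimate (4.8) holds with $\varphi_1(X+s)$ in place of $e$.

Third, choose a short slide $s$ and a site $j$ with $|X+s-j|\le1/40$, and traverse the loop of $s$. The point $X-\Theta$ moves by $O(\kappa)$, so $\varphi_1$ vanishes near $X-\Theta+s$ throughout. On $[0,1]$ the box $\mathbf b$ therefore changes by $O(\eta/M)$, and on $[1,2]$ we have (4.8). We arrive with $|\xi-j|\le1/40+C\kappa$.

Fourth, move along $\Gamma_0$ to a lattice point of $Z_j$, staying within bounded distance of a shortest segment to $Z_j$. The point $\xi$ moves by $O(\kappa)$, so $\mathbf b=b_j(y)$. The monotonicity in Step 2 finishes the proof of the claim.

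By (4.7), $|\hat F-u|\le1/M$ along a descent. If it ends at a rest point of $(Q,B)$, then $d(u,B^\circ)\le1/M$.

Now start at a rest point of $(Q,B)$, with site $j$ and value $u_0=\hat F\in B^\circ$. Since $1/20$ is a multiple of $h/2$, we can choose the half-periods so that all corresponding $\xi$ satisfy $|\xi-j|\le1/20$. Keeping $y$ fixed and moving the target, we can then move $\hat F$ along any segment in $B^\circ$, passing through rest points only.

Let $(Q_1,B_1)$ be a pair with $Q_1$ touching $Q$, served by $j_1$, and let $u_1\in B_1^\circ$. The boxes $B^\circ$ and $B_1^\circ$ intersect, so there is $u_2\in[u_0,u_1]\cap B^\circ\cap B_1^\circ$. A *transfer* consists of the following moves:

1. move the target from $u_0$ to $u_2$;
2. move along $\Gamma_0\cap Q^y$ to a lattice point of $Q^y\cap Q_1^y$;
3. traverse the loop of the long slide $j_1-j$, if $j_1\ne j$;
4. move the target from $u_2$ to $u_1$.

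On the loop we have $\mathbf b\ge\min\{b_j,b_{j_1}\}$. By (4.7), $\hat F$ stays within $1/M$ of the current target. The first and last moves pass through rest points of $(Q,B)$ and $(Q_1,B_1)$, respectively.

*Step 7. The new system.* Fix $C_1$ such that descents and transfers have length at most $C_1M$ and stay within $C_1$ cells of the pairs involved. Say that $x$ is *linked* to $(Q,B)$ with *witness* $u$ if $d(u,B^\circ)\le1/M$ and there is a path with these two bounds, from $x$ to a rest point of $(Q,B)$, along which $|\hat F-u|\le1/M$. Every point is linked to some pair.

Let $\Pi_B$ be the coordinatewise projection onto $B^\circ$. Whenever a new cell $Q'$ contains a point linked to $(Q,B)$ with witness $u$, put into $\mathcal B'(Q')$ the boxes

$$B'=\square(\Pi_B(z),\rho')\times B^y,\qquad z\in M^{-1}\mathbb Z^m,\quad|z-u|\le1/M, \tag{4.9}$$

and attach $(Q',B')$ to $(Q,B)$. Then $B'\subset B$ and $|\Pi_B(z)-u|\le1/M$.

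The oscillation of $\hat F$ on $3Q'$ is at most $C\kappa/M$. Hence $\mathcal B'(Q')$ has at most $N'(n,k,N)$ members, and (2.1) holds in the $\xi$-directions with $3\kappa$ in place of $\eta$. In the $y$-directions it holds with $C\eta$, by Step 4, because the radius there is $P/\kappa$.

It remains to verify (b) of Definition 2.2. Let $B'$ be as in (4.9). Follow the linking path to a rest point, and then move $\hat F$ to $u_0:=\Pi_B(z)$. All points passed are linked to $(Q,B)$ with the same witness, so their cells carry $B'$.

Next make a transfer to $(Q_1,B_1)$ with $u_1:=\Pi_{B_1}(w^\xi)$. Both $u_0$ and $u_1$ are within $\rho'$ of $D^\xi$, and hence so is every target $u\in[u_0,u_1]$. Each point of the transfer is linked to $(Q,B)$ or to $(Q_1,B_1)$, with its current target $u$ as witness, and $u$ lies in $B^\circ$ or $B_1^\circ$ accordingly.

Choose $w'\in D^\xi$ with $|w'-u|\le\rho'$, and round $u$ coordinatewise to $M^{-1}\mathbb Z^m$ in the direction of $w'$. The $\xi$-part of the corresponding box (4.9) contains $w'$. Since $B^y$ and $B_1^y$ both meet $D^y$, this box meets $D$. At the last point take $w'=w^\xi$, so that the box contains $w$.

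The whole path has length at most $CM$. Sampling it at spacing less than $\kappa^3/M$ gives the required sequence. ∎

Letting different triples of coordinates do the steering gives an isotropic statement.

**Proposition 4.1.** *For each $\lambda>0$ there is $n_0$ with the following property. For $n\ge n_0$ and each $N$ there are $\eta,C,\mu_0>0$ such that, given $\mu\ge\mu_0$ and an $(N,\eta)$-system for $f$ with all sides $r$ and all radii $R$, there is a smooth $g$ with*

$$|g-f|\le CRr,\qquad\operatorname{Lip}(\nabla g)\le\mu^\lambda R/r,$$

*and points can be attached to pairs so that the following hold.*

(a) *Every point is attached to some pair. If $x$ is attached to $(Q,B)$, then $d(x,Q)\le Cr$ and $d(\nabla g(x),B)\le R/\mu$.*

(b) *Let $x$ be attached to $(Q,B)$, let $Q_1$ touch $Q$, and let $w\in B_1\in\mathcal B(Q_1)$. There is a path from $x$, of length at most $\mu^{1+\lambda}r$ and within $Cr$ of $Q$, along which $\nabla g$ stays within $R/\mu$ of $[\nabla g(x),w]$. Its endpoint $x_1$ is attached to $(Q_1,B_1)$ and satisfies $|\nabla g(x_1)-w|\le R/\mu$.*

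**Proof.** Choose $k$ so large that $E:=k(k-1)^2$ satisfies $7k^2<\lambda E$ and $k^3+8k^2<(1+\lambda)E$. Put $n_0:=3k$, and take disjoint triples $Y_1,\dots,Y_k$. Let $K$ be the least integer with $K^E\ge4\mu$.

Start with $a=Rr$. For each $l=1,\dots,k$, subdivide the cells to obtain type $(Y_l,aK^{-k-1})$, where $a$ is the current value, and then apply Lemma 4.1 $k$ times. The subdivision factors are $1$, $K^{k+1}$ or $K^{2k+2}$. The successive values of $N$ do not depend on $\eta$ or $K$. Hence all $k^2$ applications are legitimate if $\eta$ is small and $\mu$ is large.

Each of the $k(k+1)$ operations has length at most $K^{2k+4}$. By Lemma 2.1, the final system refines the given one with length $K^{2k^3+8k^2}$ and reach $Cr$. The final value of $a$ is $RrK^{-2k^3-3k^2-k}$. Each radius has been divided by $K^{k-1}$ either $k(k-1)$ or $k^2$ times. Thus the final radii are at most $RK^{-E}$, and the final sides lie between $rK^{-k^3-5k^2}$ and $rK^{-k^3}$.

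Let $g$ be the mollified final function. By (2.2), $|g-f|\le CRr$ and $\operatorname{Lip}(\nabla g)\le CK^{7k^2}R/r$. On each final cell, $\nabla g$ lies in all the boxes of that cell, and these have diameter at most $R/\mu$.

Attach $x$ to $(Q,B)$ if $x$ lies in the cell of a final pair attached to $(Q,B)$. This gives (a). For (b), apply Definition 2.2(b) with $D=[\nabla g(x),w]$, and take a polygonal path through the resulting cells. Its length is at most $CK^{k^3+8k^2}r$. The choice of $k$ gives the stated bounds for large $\mu$. ∎

## 5. Hölder metric regularity below the threshold

The following theorem contains Theorem B(ii).

**Theorem 5.1.** *Let $0<\alpha<1$ and $0<p<1/(1+\alpha)$. There is $n_0$ such that the following holds for $n\ge n_0$. If $\phi:\mathbb R^n\to\mathbb R$ is continuous, $\phi-\omega$ has compact support, and $\delta>0$, then there are $f\in C^{1,\alpha}(\mathbb R^n)$ and $\tau>0$ such that $f-\omega$ has compact support, $\sup|f-\phi|<\delta$, and*

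$$d\big(x,(\nabla f)^{-1}(v)\big)\le\tau\big(|v-\nabla f(x)|^p+|v-\nabla f(x)|\big)\quad\text{for all }x,v\in\mathbb R^n. \tag{5.1}$$

**Proof.** Choose $\beta\in(1,1/\alpha)$ and $\lambda\in(0,\beta-1)$ such that

$$\gamma:=\frac{\beta}{1+\beta+2\lambda}>p.$$

Take $n_0$ and $\eta$ from Proposition 4.1, with $N:=11^n+1$. Let $L$ be a large integer and $\mu:=L^{1/(1+\beta+2\lambda)}$, so that $L^\gamma=\mu^\beta$.

Choose a smooth $f_0$, equal to $\omega$ outside a compact set, with $\sup|f_0-\phi|<\delta/2$. Fix $\varepsilon_0>2\sup_x|\nabla f_0(x)-x|$. Let $r_0>0$ be small, with $r_0\le\varepsilon_0\mu^{-\beta-2}$ and $\operatorname{Lip}(\nabla f_0)\le\varepsilon_0/r_0$. Put

$$\varepsilon_j:=\varepsilon_0\mu^{-j},\qquad r_j:=r_0\mu^{-\beta j},\qquad H_j:=8\varepsilon_03^j,\qquad T_j:=\frac{9\varepsilon_0}{r_0}\Big(\frac{11L}{\mu}\Big)^j.$$

A *$j$-walk* is a finite sequence $x_0,\dots,x_T$ with

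$$|x_{t+1}-x_t|<r_j,\qquad|x_t-x_{t'}|\le H_j\big(|t-t'|/L^j\big)^\gamma.$$

We construct smooth functions $f_j$, with gradients $F_j$, such that $f_j(x)=\omega(x)$ for $|x|\ge s_j$, $\operatorname{Lip}(F_j)\le\varepsilon_j/r_j$, and the following holds.

$(\mathrm P_j)$ *If $|F_j(x)-v|\le3\varepsilon_j$, there is a $j$-walk from $x$ with $T\le T_j$, such that $|F_j(x_t)-v|\le4\varepsilon_j$ for all $t$ and $|F_j(x_T)-v|\le\varepsilon_j$.*

We shall also have

$$|f_{j+1}-f_j|\le C\varepsilon_jr_j,\qquad|F_{j+1}-F_j|\le C\varepsilon_j,\qquad s_{j+1}\le s_j+C\varepsilon_j, \tag{5.2}$$

with $C$ independent of $j$, $\mu$ and $r_0$. Property $(\mathrm P_0)$ is obtained by walking straight from $x$ to $v$.

Suppose that $f_j$ has been constructed. Write $F,\varepsilon,r,s$ for $F_j,\varepsilon_j,r_j,s_j$, and put $\varepsilon':=\varepsilon_{j+1}$ and $R:=10\varepsilon/\eta$.

*Step 1. A system whose boxes grow along walks.* Use the grid with all sides $r$, and let $x_Q$ be the center of $Q$. For $a\in\varepsilon\mathbb Z^n$, let $t(Q,a)$ be the least number of steps in a $j$-walk which starts in $Q$, satisfies $|F-a|\le4\varepsilon$ throughout, and ends with $|F-a|\le\varepsilon$. Let $\mathcal B(Q)$ consist of the *labelled cubes*

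$$\square\Big(a,\ R+\frac\varepsilon2\Big(1-\frac{t(Q,a)}{T_j}\Big)\Big),\qquad t(Q,a)\le T_j,$$

and the *plain cube* $\square(F(x_Q),\rho(x_Q))$, where $\rho(x):=R+\min\{8\varepsilon,\frac12(|x|-s)_+\}$.

This is an $(N,\eta)$-system for $f_j$ with radii $R$. If $|x_Q|\ge s+16\varepsilon$, the plain cube contains all labelled cubes of $Q$. Also,

$$x\in Q,\ \ |v-F(x)|\le R+2\varepsilon\quad\Longrightarrow\quad v\text{ lies in a box of }\mathcal B(Q). \tag{5.3}$$

Indeed, there is $a\in\varepsilon\mathbb Z^n$ with $|a-F(x)|\le3\varepsilon$ and $|v-a|\le R$, and $(\mathrm P_j)$ gives $t(Q,a)\le T_j$.

*Step 2. The next function.* Apply Proposition 4.1 with $C_2\mu$ in place of $\mu$, where $C_2$ is a large constant, and obtain $g$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $|x|\le s+40\varepsilon$ and to $0$ for $|x|\ge s+C\varepsilon$, such that $\operatorname{Lip}(\chi)\le1/(2R+16\varepsilon)$ and $|\nabla^2\chi|\le C/\varepsilon^2$. Then $\chi\rho$ is $\frac12$-Lipschitz. Put

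$$f_{j+1}:=f_j+\chi\,(g-f_j).$$

The bounds (5.2) hold. For large $\mu$, $\operatorname{Lip}(F_{j+1})\le C(C_2\mu)^\lambda\varepsilon/r\le\varepsilon_{j+1}/r_{j+1}$.

Below, $o$ denotes any error of size at most $C(R/(C_2\mu)+r)$. We take $C_2$ and then $\mu$ so large that all these errors are at most $\varepsilon'$. Define

$$J_z(w):=F(z)+\chi(z)(w-F(z)).$$

Since $F$ is the identity near the set where $\chi\ne1$,

$$F_{j+1}(x')=J_z(\nabla g(x'))+o\quad\text{whenever }|x'-z|\le Cr. \tag{5.4}$$

*Step 3. A coarse route.* Let $|F_{j+1}(x)-v|\le3\varepsilon'$, and let $x$ be attached to $(Q,B)$. We find a $j$-walk $z_0,\dots,z_I$, pairs $(Q_i,B_i)$ with $z_i\in Q_i$ and $Q_0=Q$, and points $w_i\in B_i$, such that

$$I+1\le11T_j/\mu,\qquad|J_{z_i}(w_i)-v|\le3\varepsilon'+o,\qquad|J_{z_I}(w_I)-v|\le o. \tag{5.5}$$

*Case 1: $|x_Q|\ge s+20\varepsilon$, or $B$ is the plain cube and $\rho(x_Q)>R+\varepsilon$.* Then $F$ is the identity within $2\varepsilon$ of $x_Q$, and $B$ lies in the plain cube. By (5.4),

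$$|v-x_Q|-(\chi\rho)(x_Q)\le3\varepsilon'+o.$$

Move from $x_Q$ straight toward $v$, through the distance $\min\{8\varepsilon',|v-x_Q|\}$, in $I:=\lceil T_j/\mu\rceil$ equal steps. This is a $j$-walk, because $8\varepsilon'/I<r$ and $8\varepsilon'\le H_j(I/L^j)^\gamma$.

The function $|v-z|-(\chi\rho)(z)$ decreases at rate at least $1/2$ along the segment, so it is nonpositive at $z_I$. Let $B_i$ be the plain cube of $Q_i$. Choose $w_i\in B_i$ so that $J_{z_i}(w_i)$ is within $o$ of the projection of $v$ onto $\square(z_i,(\chi\rho)(z_i))$. This gives (5.5).

*Case 2: $|x_Q|<s+20\varepsilon$, and $B$ is the plain cube with $\rho(x_Q)\le R+\varepsilon$.* Here $\chi=1$ near $Q$, and $|v-F(x_Q)|\le R+2\varepsilon$. By (5.3) we may take $I=0$ and $w_0=v$.

*Case 3: $|x_Q|<s+20\varepsilon$, and $B$ is a labelled cube with center $a$.* Follow a walk realizing $t(Q,a)$. Each of its points with $|z_i|\ge s$ lies within $4\varepsilon$ of $a$. The walk therefore stays in $\{|z|\le s+30\varepsilon\}$, where $\chi=1$.

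A tail of a walk is a walk, so $t(Q_i,a)\le t(Q,a)-i$. Thus $Q_i$ carries a cube $B_i$ with center $a$, whose radius exceeds that of $B$ by at least $\varepsilon i/(2T_j)$. Let $w_i$ be the projection of $v$ onto $B_i$. Since $d(v,B)\le3\varepsilon'+o\le4\varepsilon'$, we have $w_i=v$ as soon as $i\ge8T_j/\mu$, and we stop there.

If the walk ends earlier, at a point $z$, then $|v-F(z)|\le R+\frac32\varepsilon+4\varepsilon'\le R+2\varepsilon$. We repeat $z$ once and use (5.3) to take $w_I=v$. Again (5.5) holds.

*Step 4. Proof of $(\mathrm P_{j+1})$.* Starting at $x$, apply Proposition 4.1(b) successively to $(Q_i,B_i,w_i)$ for $i=0,\dots,I$. The mappings $J_z$ are affine in each coordinate, and $J_{z_i}(w_{i-1})=J_{z_{i-1}}(w_{i-1})+o$. Hence (5.4) and (5.5) give $|F_{j+1}-v|\le3\varepsilon'+o\le4\varepsilon'$ on all the paths, and $|F_{j+1}-v|\le\varepsilon'$ at the end. The errors do not accumulate, because each path has its own prescribed target.

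For large $\mu$, each path has length at most $(C_2\mu)^{1+\lambda}r<Lr_{j+1}$. Divide it into $L$ arcs of equal length. The division points form a sequence $(x_t)$ with at most $L(I+1)\le T_{j+1}$ steps, each shorter than $r_{j+1}$.

The $i$-th path lies within $Cr$ of $z_i$. Let $\Delta:=|t-t'|\ge1$. Treating $\Delta<L$ and $\Delta\ge L$ separately, we obtain

$$|x_t-x_{t'}|\le H_j\Big(\frac{2\Delta}{L^{j+1}}\Big)^\gamma+Cr\le(2H_j+Cr_0\mu^\beta)\Big(\frac{\Delta}{L^{j+1}}\Big)^\gamma\le H_{j+1}\Big(\frac{\Delta}{L^{j+1}}\Big)^\gamma.$$

Thus $(x_t)$ is a $(j+1)$-walk, and the induction is finished.

*Step 5. The limit.* By (5.2), $f_j$ and $F_j$ converge uniformly to a $C^1$ function $f$ and its gradient. The function $f-\omega$ has compact support, and $|\nabla f-F_j|\le C\varepsilon_j$. Also $|f-f_0|\le C\varepsilon_0r_0<\delta/2$ if $r_0$ is small.

From now on, constants may depend on all the fixed parameters. If $r_{j+1}\le|x-x'|\le r_j$, then

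$$|\nabla f(x)-\nabla f(x')|\le C\varepsilon_j\le C|x-x'|^{1/\beta}.$$

Since $1/\beta>\alpha$, we have $f\in C^{1,\alpha}$.

We may assume that $\mu^{\gamma-p}\ge33$. Then each walk in $(\mathrm P_j)$ has diameter at most

$$H_j(T_j/L^j)^\gamma\le C(33\mu^{-\gamma})^j\le C\varepsilon_j^p.$$

Let $\varepsilon_{j+1}<|v-\nabla f(x)|\le\varepsilon_j$. Applying $(\mathrm P_j)$ a bounded number of times, with intermediate targets, we find $y_j$ with $|F_j(y_j)-v|\le\varepsilon_j$ and $|y_j-x|\le C\varepsilon_j^p$. By (5.2), the same procedure gives, for each $i\ge j$, a point $y_{i+1}$ with

$$|F_{i+1}(y_{i+1})-v|\le\varepsilon_{i+1},\qquad|y_{i+1}-y_i|\le C\varepsilon_{i+1}^p.$$

The limit $y$ satisfies $\nabla f(y)=v$ and $|y-x|\le C|v-\nabla f(x)|^p$. This proves (5.1) when $|v-\nabla f(x)|\le\varepsilon_0$. The general case follows by dividing the segment from $\nabla f(x)$ to $v$ into pieces of length at most $\varepsilon_0$. ∎

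We finish with the counterexample at an isolated minimizer.

**Proof of Theorem A(ii).** Apply Theorem 5.1 to a nonconvex $\phi$, with $\delta$ small. We obtain a compactly supported $g\in C^{1,\alpha}$ such that $\omega+g$ is nonconvex and satisfies (5.1). For $j\ge1$ and a small $c\in(0,1)$, put

$$z_j:=(4^{-j},0,\dots,0),\qquad\rho_j:=c4^{-j},\qquad g_j(x):=\rho_j^2\,g\Big(\frac{x-z_j}{\rho_j}\Big),\qquad f:=\omega+\sum_{j\ge1}g_j.$$

Choose $c$ so that $g_j$ is supported in $I_j:=\square(z_j,4^{-j}/20)$, with $|\nabla g_j|\le4^{-j}/20$ and $|g_j|\le\omega/2$. The cubes $\square(z_j,4^{-j}/2)$ are disjoint, and the $\alpha$-Hölder seminorm of $\nabla g_j$ is $O(\rho_j^{1-\alpha})$. Hence $f\in C^{1,\alpha}$, $\omega/2\le f\le2\omega$, and $|\nabla f(x)-x|\le|x|/2$. In particular, $0$ is the only critical point.

We check (5.1) for $f$. By scaling, it holds for each $\omega+g_j$ with the same $\tau$. If $v\in\square(z_j,4^{-j}/4)$, every solution of $\nabla(\omega+g_j)=v$ lies within $4^{-j}/20$ of $v$, and so also solves $\nabla f=v$. This proves (5.1) when $x$ and $v$ both belong to one cube $\square(z_j,4^{-j}/4)$.

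Otherwise, $|x-v|\ge4^{-j}/5$ for every $j$ such that $x$ or $v$ lies in $I_j$. Then $|\nabla f(x)-x|\le|x-v|/4$, and $v$ has a preimage within $|x-v|/4$ of itself. Therefore $d(x,(\nabla f)^{-1}(v))\le2|v-\nabla f(x)|$. Thus (5.1) holds for $f$, and (1.2) follows.

Suppose that $0$ were a tilt-stable minimizer of some order. Near $0$, the continuous mapping $\mathcal M$ in (1.1) would satisfy $\nabla f(\mathcal M(v))=v$, and so would be injective. By invariance of domain, its image would contain a ball $U$ about $0$. The restriction of $f$ to $U$ would have an affine support at every point, and would therefore be convex. But $U$ contains $\square(z_j,4^{-j}/2)$ for large $j$, and on this cube $f=\omega+g_j$ is not convex. This contradiction proves the theorem. ∎

By [14, Theorem 4.3], the origin in this example is not a stable Hölder weak sharp minimizer of any order, and $\nabla f$ is not Hölder strongly metrically regular there.
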